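# Trust Region Policy Optimization without Mass Splitting: Global Convergence and a Sharp Isoperimetric Law for Gaussian Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous control, trust region methods are usually run over Gaussian policies whose mean is a network. Known global guarantees do not explain this practice when the advantage function is multimodal, because a Gaussian cannot be split between a current action and a distant better one. In this paper, we determine the worst-case performance of Optimal Transport Trust Region Policy Optimization (OT-TRPO), and of TRPO, when each trust region problem is solved over Gaussian policies with $L$-Lipschitz mean. For smooth transition densities, a fixed radius $\varepsilon$ gives linear convergence to the best return in the class, up to an error governed by the isoperimetry of small sets of states. We assume no concavity, closure, realizability, or gradient dominance, and only the comparator has to be covered by the initial distribution. For every state distribution, we construct a task on which the method is trapped with an error given by the same isoperimetric quantity, up to constant rescaling. On the $d$-dimensional torus, the worst-case error is
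$$\Theta\Big(\min\Big\{1,\ \tfrac1L\min_{1\le k\le d}\sqrt k\,\varepsilon^{-1/k}\Big\}\Big),$$
uniformly in $d$, $L$, and small $\varepsilon$. Finally, feeding $O(\log(1/\varepsilon))$ noise inputs to the network gives error $O(\sqrt{\log(1/\varepsilon)}/L)$ on every state space.

## 1 Introduction

Policy optimization is a standard approach to reinforcement learning with continuous actions. Trust Region Policy Optimization (TRPO) [2] maximizes the expected advantage subject to a bound on the average Kullback-Leibler (KL) divergence from the current policy. Terpin et al. [1] replace the divergence by an optimal transport discrepancy. They solve the resulting problem over all policies and show that its solution improves the return.

That solution requires *mass splitting*: part of the probability stays near the current action and part jumps to a better one. The continuous-action implementation in [1] uses a Gaussian with a network mean, which cannot do this. Its authors identify this mismatch as a limitation, and leave convergence and optimality guarantees open [1, Section 7 and Appendix A.5]. The difficulty is real. Gaussian policies form a nonconvex set of distributions, and local methods over them fail already with one state [3].

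We show that the state space can take over the role of mass splitting. An *average* constraint allows an arbitrary change of action on a set of states of measure $\varepsilon$. A Lipschitz mean must then pass through intermediate, possibly bad, actions on a layer of width $1/L$ around that set. The gain is proportional to the measure of the set, and the loss to the measure of the layer. This competition determines the worst-case performance of the method.

**Contributions.**

1. We prove global linear convergence of OT-TRPO over Gaussian policies with Lipschitz mean, up to an isoperimetric error (Theorem 1). The radius is fixed and there is no line search. The main step is a policy improvement bound for a class in which states cannot be optimized separately (Proposition 2).
2. We prove a converse for every state distribution (Theorem 2). On the torus, the two results give the exact order of the worst-case error in every dimension (Corollary 1).
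3. We show that noise inputs remove the obstruction caused by low-dimensional or atomic state distributions (Corollary 2).

All results count trust region updates. Each update is a nonconvex problem, and we do not bound the cost of solving it.

## 2 Related Works

For Wasserstein trust regions, Song et al. [4] prove global convergence on finite spaces with a decaying multiplier. Recent results for continuous actions [5, 6, 7] treat entropy-regularized problems in which the action distribution is free to take any shape. None of these results covers a Gaussian class.

For restricted classes, global guarantees use mixtures of policies [8], convexity of the class as a set of distributions [9, 10], or closure under policy improvement together with a benign one-step problem [11]. Sherman et al. [10] dispense with closure, but assume convexity and gradient dominance. Ju and Lan [14] allow general action spaces and obtain global optimality under convexity in the action. Analyses based on compatible function approximation [12, 13] apply to Gaussian policies, but contain a bias term. For multimodal advantages this term stays bounded away from zero however rich the mean is (Section 6). Our error vanishes as $L\to\infty$ in the settings of Corollaries 1 and 2.

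Our argument draws on ideas from other areas. Replacing randomization by a partition of a nonatomic space is the purification principle of [15]. Balancing volume against interface is the basis of nucleation theory [16]. Gaussian isoperimetry is known to limit how well Lipschitz generators fit multimodal laws [17, 18], and a loss of order $\sqrt{\log m}/L$ for $m$ modes appears in [18]. These last results concern approximation. In our lower bound the better policy is constant, so the whole error is due to optimization.

## 3 Preliminaries

**Notation.** The state space $(\mathcal S,\operatorname{dist})$ is a complete separable metric space. All sets and functions are Borel. For $U\subset\mathcal S$ and $\ell>0$, let
$$U^\ell=\{s:\operatorname{dist}(s,U)<\ell\},\qquad \partial_\ell U=U^\ell\setminus U .$$
For $m\in\mathbb R^p$, let $\|m\|^2=\frac1p\sum_i m_i^2$ and $\bar m=\frac1p\sum_i m_i$. A vector lies *between* two others if it does so in every coordinate. The torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ carries the usual Euclidean metric, and $\Psi$ is the standard normal distribution function. We use the chain rule and data processing for KL, together with
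$$\mathrm{TV}(\mu,\mu')\le\sqrt{\mathrm{KL}(\mu\|\mu')/2},\qquad \int\big(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'}\big)^2\le \mathrm{KL}(\mu\|\mu').\tag{1}$$

**Markov Decision Process.** We consider an MDP with actions in $\mathbb R^p$, reward $r(s,a)\in[0,1]$, discount $\gamma\in[0,1)$, and an initial distribution $\nu$ of full support. Let $H=1/(1-\gamma)$.

Fix $\sigma>0$ and write $\mathcal N_m=\mathcal N(m,\sigma^2I)$. Let $\mathcal F_L$ be the set of maps $f:\mathcal S\to[0,1]^p$ whose coordinates are $L$-Lipschitz. We identify $f$ with the policy $s\mapsto\mathcal N_{f(s)}$. Its normalized return is $J(f)=(1-\gamma)\mathbb E\sum_t\gamma^tr(s_t,a_t)\in[0,1]$. Its normalized discounted state-occupancy measure is $\rho_f\ge\nu/H$.

With the unnormalized value functions $Q_f,V_f\in[0,H]$, define the advantage of a mean $m$ by $A_f(s,m)=\int Q_f(s,a)\,\mathrm d\mathcal N_m(a)-V_f(s)$. Then
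$$A_f(s,f(s))=0,\qquad |A_f(s,m)-A_f(s,m')|\le H\,\mathrm{TV}(\mathcal N_m,\mathcal N_{m'})\le H.\tag{2}$$
The performance difference lemma [8] states that
$$J(g)-J(f)=\int A_f(s,g(s))\,\mathrm d\rho_g(s).\tag{3}$$

**Optimal transport.** Given a transport cost $c\ge0$ on actions, let $D(m,m')$ be the infimum of $\mathbb E\,c(a,a')$ over couplings of $a\sim\mathcal N_m$ and $a'\sim\mathcal N_{m'}$.

## 4 Optimal Transport Trust Regions over Gaussian Policies

### 4.1 Policy iteration within the class

Fix $\varepsilon\in(0,1]$. Restricting the trust region problem of [1] to $\mathcal F_L$ gives
$$\max_{h\in\mathcal F_L}\ \mathcal L_f(h):=\int A_f(s,h(s))\,\mathrm d\rho_f(s)\quad\text{s.t.}\quad\int D(f(s),h(s))\,\mathrm d\rho_f(s)\le\varepsilon.\tag{P}$$
A *run* is a sequence $(f_k)$ in $\mathcal F_L$ in which $f_{k+1}$ is any solution of (P) at $f=f_k$. We make two assumptions.

**Assumption 1.** On $[0,1]^p\times[0,1]^p$, the discrepancy $D$ is continuous and vanishes on the diagonal. For some $\theta\in(0,1]$, it satisfies $\theta\|m-m'\|^2\le D(m,m')\le1$. If $m''$ lies between $m$ and $m'$, then $D(m,m'')\le D(m,m')$.

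The costs $\|a-a'\|^2$ and $\|a-a'\|$ satisfy this with $\theta=1$, since translation is an optimal coupling by Jensen's inequality. The binary cost satisfies it with $\theta=2\Psi(\sqrt p/(2\sigma))-1$. For the quadratic cost, $D$ is a multiple of KL, so (P) is also the TRPO problem. Throughout, we set
$$K=\frac{p}{2\theta\sigma^2},\qquad B=1+4HK,$$
so that $\mathrm{KL}(\mathcal N_m\|\mathcal N_{m'})=K\theta\|m-m'\|^2\le KD(m,m')$. Problem (P) has a solution by dominated convergence, because $\mathcal F_L$ is sequentially compact for pointwise convergence.

**Assumption 2.** The transition kernel has a density $P(\cdot|s,a)$ with respect to $\nu$, and $\log(1+P(\cdot|s,a))$ is $\Lambda$-Lipschitz for every $(s,a)$.

It suffices that either the density or its logarithm is $\Lambda$-Lipschitz in the *next* state. An example is $s'=F(s,a)+\text{noise}$ on $\mathbb T^d$, with $\nu$ uniform, $F$ measurable, and a Lipschitz noise density. The reward may be any measurable function.

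### 4.2 Global convergence and its converse

**Definition 1 (Isoperimetric index).** Let $\mu$ be a probability measure on $\mathcal S$, and let $v,\ell>0$. A set $U$ is *$v$-small* if $\mu(U^\ell)\le v$. A function $u:\mathcal S\to[-1,1]$ is *admissible* if
$$\int_Uu\,\mathrm d\mu\le\mu(\partial_\ell U)\quad\text{for every $v$-small }U.$$
The index $\mathcal I_\mu(v,\ell)\in[0,1]$ is the supremum of $\int u\,\mathrm d\mu$ over admissible $u$. We write $\mathcal I^\star=\sup_{f\in\mathcal F_L}\mathcal I_{\rho_f}$.

A constant admissible function is a lower bound on the boundary-to-volume ratio of small sets. Nonconstant functions let this ratio vary over the space.

**Theorem 1 (Global convergence).** *Let Assumptions 1 and 2 hold, and let $g\in\mathcal F_L$ satisfy $\rho_g\le M\nu$. Every run satisfies*
$$J(g)-J(f_k)\le(1-\alpha)^k+\delta\qquad\text{for all }k\ge0,$$
*where*
$$\alpha=\frac{\varepsilon}{24MH^2B},\qquad \delta=2MH^2\,\mathcal I^\star\Big(\frac{\varepsilon}{2B},\frac1L\Big)+150MH^4B^2\,\frac{\Lambda}{L}.$$

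Here $M$ is the usual distribution mismatch coefficient [8, 12]. The comparator may be the best policy in $\mathcal F_L$, whether or not this class contains a near-optimal policy of the MDP.

The index cannot be avoided on any state space. Let $\beta=\exp(-2\pi^2\sigma^2/p)$.

**Theorem 2 (Traps).** *Let Assumption 1 hold. For every $(\mathcal S,\nu)$, $\gamma$, $L$, and $\varepsilon$ with $\iota:=\mathcal I_\nu(64\varepsilon/\theta,1/(2L))>0$, there is an MDP with the following properties.*

1. *States are drawn independently from $\nu$. Thus $\Lambda=0$, $M=1$, and $\mathcal I^\star=\mathcal I_\nu$.*
2. *Every run with $\int D(f_0(s),0)\,\mathrm d\nu\le\varepsilon$ has $f_k\equiv0$ for all $k\ge1$.*
3. *The constant policy $g\equiv(1,\dots,1)$ satisfies $J(g)-J(0)\ge\beta\iota/24$.*

**Remark 1.** An atom of mass greater than $v$ belongs to no $v$-small set, so its indicator is admissible. With a single state and $v<1$, the index equals one. Theorem 2 then gives an obstruction of the kind found in [3], and Theorem 1 quantifies how it disappears when the states are spread out.

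### 4.3 The sharp law

For $v\in(0,1]$, define
$$\kappa_d(v)=\min_{k\in\{1,\dots,d\}}\sqrt k\,v^{-1/k}.$$
This equals $\sqrt d\,v^{-1/d}$ when $d\le2\log(1/v)$. For larger $d$ and $v\le1/4$, it is of order $\sqrt{\log(1/v)}$.

**Proposition 1 (Evaluation of the index).** *There is an absolute constant $c_0>0$ such that the following hold.*

1. *If a $1$-Lipschitz map $\mathcal S\to\mathbb T^k$ pushes $\mu$ to a measure with density at most $\bar q$, then $\mathcal I_\mu(v,\ell)\le11\,\ell\sqrt k\,(\bar q/v)^{1/k}$ for $v\le1$.*
2. *For $v\le1/4$, the constant $c_0\min\{1,\ell\sqrt{\log(1/v)}\}$ is admissible for the standard Gaussian measure in every dimension.*
3. *For $v\le1/4$, the constant $c_0\min\{1,\ell\kappa_d(v)\}$ is admissible for the uniform measure on $\mathbb T^d$.*

Fix $\gamma,p,\sigma$, the cost, $\Lambda\ge0$, and $M\ge1$. Let $\mathrm{Err}(d,L,\varepsilon)$ be the supremum of $\limsup_k\,(J(g)-J(f_k))$ over all MDPs on $\mathbb T^d$ with uniform $\nu$ that satisfy Assumption 2, all $g\in\mathcal F_L$ with $\rho_g\le M\nu$, and all runs.

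**Corollary 1 (Worst-case error).** *Under Assumption 1, for all $d\ge1$, $L>0$, and $\varepsilon\le\theta/256$,*
$$c_1\beta\theta\,\min\Big\{1,\frac{\kappa_d(\varepsilon)}L\Big\}\ \le\ \mathrm{Err}(d,L,\varepsilon)\ \le\ 200MH^4B^2(1+\Lambda)\,\min\Big\{1,\frac{\kappa_d(\varepsilon)}L\Big\},$$
*where $c_1>0$ is an absolute constant.*

There is therefore a critical radius for reaching a given small accuracy. As $L$ grows, it is of order $L^{-d}$ in fixed dimension. It is $\exp(-\Theta(L^2))$ when $d\ge L^2$.

### 4.4 Policy improvement

Theorem 1 follows from a one-step bound.

**Proposition 2 (Performance improvement).** *In the setting of Theorem 1, suppose that $L\ge8H\Lambda$. Every solution $f'$ of (P) at $f\in\mathcal F_L$ satisfies*
$$J(f')-J(f)\ge\alpha\,\big(J(g)-J(f)-\delta\big).$$

**Remark 2.** Neither of the usual arguments gives this bound. The improvement result of [1] uses that the unrestricted update has nonnegative advantage at every state, which can fail in $\mathcal F_L$. The approach of [2] subtracts a general bound on the surrogate error. That error can be of order $\varepsilon$, which is also the order of the gain from leaving a local maximum. We instead use the optimality of $f'$ to show that it does little harm on any superlevel set of $\mathrm d\rho_{f'}/\mathrm d\rho_f$. This reduces the loss to order $\varepsilon\Lambda/L$.

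All proofs are in Appendix A.

## 5 Practical Consequences for Policy Networks

**Noise inputs.** Suppose that the mean also receives a vector $z\in\mathbb R^n$, drawn afresh at every step. This is an MDP with state $(s,z)$ and the Euclidean product metric. Assumption 2 holds with the same $\Lambda$, and a comparator that ignores $z$ keeps the same $M$. The constraint in (P) now compares old and new actions at the same $z$. This defines a coupling, so the constraint of [1] also holds for the resulting mixture policies.

**Corollary 2 (Noise inputs).** *On every state space, the index in Theorem 1 satisfies:*

1. *$\mathcal I^\star\le30\sqrt n/L$ with $n=\lceil\log(2B/\varepsilon)\rceil$ independent standard Gaussian inputs;*
2. *$\mathcal I^\star\le2/L$ with $n\ge4B/\varepsilon$ independent standard exponential inputs, provided $L\ge3$.*

*For $\varepsilon\le\theta/256$ and any number of Gaussian inputs, some one-state MDP has a run whose error stays at least $c_2\beta\min\{1,\sqrt{\log(\theta/(64\varepsilon))}/L\}$, where $c_2>0$ is absolute.*

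Thus the logarithmic dependence on the radius is unavoidable with Gaussian inputs, and disappears with enough exponential inputs.

**Inexact updates.** Suppose that each update is feasible and within $\eta$ of the optimal value of (P). This is the case if one solves (P) with a critic of uniform error $\eta/2$. If $\rho_f\le\bar M\nu$ for all $f\in\mathcal F_L$, then Theorem 1 holds with $\delta+\eta H\bar M/\alpha$ in place of $\delta$ (Appendix A.2).

**Finite networks.** Take the quadratic cost, and a subclass of $\mathcal F_L$ that approximates every element uniformly within $\zeta\le\sqrt\varepsilon$. Shrink the solution of (P) towards $f$ by the factor $1-\zeta/\sqrt\varepsilon$, and approximate the result in the subclass. This policy is feasible and within $2\zeta$ of the solution in $L^2(\rho_f)$. By (1) and (2), solving (P) over the subclass is an inexact update with $\eta=H\sqrt{2K}\,\zeta$.

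## 6 Examples and Insights

The proof of Theorem 2 constructs, for any $u:\mathcal S\to[-1,1]$, an MDP with independent states and
$$J(h)-J(0)=\frac\beta6\int\Big[u(s)\sin^2\frac{\pi\bar h(s)}2-5\sin^2\big(\pi\bar h(s)\big)\Big]\mathrm d\nu(s).\tag{4}$$
The first two observations below use $u\equiv1$ on the torus.

First, stationarity cannot explain Theorem 1. The policy $0$ has zero gradient and is a strict local maximum in the uniform norm. Its suboptimality is $\beta/6$ for every $L$. Any bound on suboptimality by a gradient norm plus a bias therefore has bias at least $\beta/6$. On the same task, (P) with fixed radius has limiting error $O(1/L)$.

Second, a constraint is not interchangeable with a penalty of fixed weight. By (4), $J(h)-J(0)\le\frac{\pi^2}{24}\int\|h\|^2\mathrm d\nu$. Hence the update that maximizes $\mathcal L_f(h)-\lambda\int D(f,h)\,\mathrm d\rho_f$ never leaves $0$ if $\lambda\ge1/(2\theta)$, whatever $L$ is.

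Third, bad local maxima are shallow in every MDP covered by Theorem 1. Fix $\delta'>\delta$, and join the iterates by line segments until $J(g)-J(f_k)\le\delta'$. The return increases from one iterate to the next by Proposition 2. Each segment is feasible for its starting point. By (1) and inequality (6) of the appendix, the return on the segment is at most $\sqrt{HK\varepsilon/2}$ below its starting value. With enough Gaussian inputs, a fixed accuracy is therefore reached along a continuous path whose barriers have height $\exp(-\Omega(L^2))$ as $L\to\infty$.

## 7 Conclusion and Future Work

An average trust region lets a Gaussian policy escape local maxima by changing its action on a small set of states. We proved that the isoperimetry of such sets controls the worst-case error, from above and from below. Among the transport costs of Assumption 1, the choice of cost affects only the constants in this law.

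Two questions remain. The first is which efficient solvers of (P) find these localized updates. Our results do not cover the gradient heuristic used in the experiments of [1]. The second is what can replace Assumption 2 for deterministic dynamics.

## A Proofs

### A.1 Preliminary results

In A.1 and A.2, let $\ell=1/L$ and $\partial=\partial_\ell$. For a continuous function $\varphi$, put $\varphi^+(s)=\sup\{\varphi(s'):\operatorname{dist}(s,s')<\ell\}$. Then
$$\partial\{\varphi>t\}=\{\varphi\le t<\varphi^+\}.\tag{5}$$

We first show that two policies can be joined without increasing the Lipschitz constant.

**Lemma 1 (Splicing).** *For $f,g\in\mathcal F_L$ and $U\subset\mathcal S$, there is $h\in\mathcal F_L$ that equals $g$ on $U$, equals $f$ outside $U^\ell$, and lies between $f$ and $g$ everywhere.*

We say that $h$ *splices $g$ into $f$ on $U$*.

*Proof.* If $U$ is empty, take $h=f$. Otherwise let $t(s)=L\operatorname{dist}(s,U)$, and let $h_i$ be the projection of $f_i$ onto the interval
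$$[\min\{g_i,1-t\},\ \max\{g_i,t\}].$$
This function is built from maxima and minima of $L$-Lipschitz functions, so it is $L$-Lipschitz. The interval contains $g_i$, so $h_i$ lies between $f_i$ and $g_i$. The interval equals $\{g_i\}$ when $t=0$, and contains $[0,1]$ when $t\ge1$. ∎

The next lemma allows an additive error in Definition 1. It removes an extremal set, as is done in expander decompositions [19].

**Lemma 2 (Additive error).** *Let $|u|\le1$, $\tau\ge0$, and $v\le1$. If $\int_Uu\,\mathrm d\mu\le\mu(\partial U)+\tau$ for all $v$-small $U$, then*
$$\int u\,\mathrm d\mu\le2\,\mathcal I_\mu(v/2,\ell)+6\tau/v .$$

*Proof.* We may assume $\tau>0$, since the case $\tau=0$ follows by a limit. Let $\vartheta=2\tau/v$ and
$$F(U)=\int_Uu\,\mathrm d\mu-2\mu(\partial U)-\vartheta\mu(U^\ell).$$
Since $F(\emptyset)=0$, there are $v$-small sets $W_n$ with $F(W_n)\ge0$ that come within $1/n$ of the supremum of $F$ over $v$-small sets. The hypothesis gives $\mu(\partial W_n)+\vartheta\mu(W_n^\ell)\le\tau$. Hence $W_n$ is $v/2$-small, and $\int_{W_n}u\,\mathrm d\mu\le2\tau$.

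Let $U$ be $v/2$-small. Then $U\cup W_n$ is $v$-small, and $\partial(U\cup W_n)\subset\partial U\cup\partial W_n$. Therefore
$$\frac1n\ge F(U\cup W_n)-F(W_n)\ge\int_{U\setminus W_n}u\,\mathrm d\mu-(2+\vartheta)\mu(\partial U)-\vartheta\mu(U).$$
Let $\tilde u$ be a weak limit point of $u\mathbf 1_{\mathcal S\setminus W_n}$ in $L^2(\mu)$. Then $|\tilde u|\le1$ and $\int\tilde u\,\mathrm d\mu\ge\int u\,\mathrm d\mu-2\tau$. By the last display, $(\tilde u-\vartheta)/(2+\vartheta)$ is admissible at size $v/2$. Thus
$$\int u\,\mathrm d\mu\le2\tau+\vartheta+(2+\vartheta)\,\mathcal I_\mu(v/2,\ell).$$
The claim follows because the index and $v$ are at most one. ∎

For the next two lemmas, fix $f\in\mathcal F_L$ and any $f'$ that is feasible in (P). Write $\rho=\rho_f$ and
$$\omega(s)=D(f(s),f'(s)),\qquad b=\min\{1,\sqrt{K\omega/2}\}.$$
Let $N$ be an independent random time with $\mathbb P(N=n)=(1-\gamma)\gamma^n$. Under a policy $h$, the state $s_N$ has law $\rho_h$. Let $\xi_h$ be the law of $(s_N,a_N)$, so that $J(h)=\int r\,\mathrm d\xi_h$. The chain rule for the trajectory up to time $N$, followed by data processing, gives
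$$\mathrm{KL}(\xi_f\|\xi_{f'})\le\sum_{n\ge0}\gamma^n\,\mathbb E_f[K\omega(s_n)]\le HK\varepsilon.\tag{6}$$

**Lemma 3 (Occupancy measures).** *Each $\rho_h$ has a density $q_h\ge1/H$ with respect to $\nu$ such that $\log q_h$ is $2H\Lambda$-Lipschitz. If $L\ge8H\Lambda$, then $w=q_{f'}/q_f$ satisfies*
$$\int b\,(w^+-w)\,\mathrm d\rho\le25H^2K\varepsilon\Lambda\ell .$$

*Proof.* Write $y$ for a state-action pair, and let $\bar P=1+P$. Take
$$q_h(s)=1-\gamma+\gamma\int P(s|y)\,\mathrm d\xi_h(y).$$
Assumption 2 gives
$$|P(s'|y)-P(s|y)|\le\big(e^{\Lambda\operatorname{dist}(s,s')}-1\big)\bar P(s|y).\tag{7}$$
In particular $q_h$, which is finite almost everywhere, is finite everywhere. Moreover,
$$\gamma\int\bar P(s|y)\,\mathrm d\xi_h(y)\le1+q_h(s)\le2Hq_h(s).\tag{8}$$
Combining (7) and (8), we obtain
$$|q_h(s')-q_h(s)|\le2H\big(e^{\Lambda\operatorname{dist}(s,s')}-1\big)q_h(s).\tag{9}$$
Since $1+2H(e^x-1)\le e^{2Hx}$ for $x\ge0$, the first claim follows.

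For the second claim, let $Z=q_{f'}-q_f$ and $E(s)=\gamma\int\bar P(s|y)\,\mathrm d|\xi_{f'}-\xi_f|(y)$. Then $|Z|\le E$. If $\operatorname{dist}(s,s')<\ell$, then (7) and (9) give
$$w(s')-w(s)=\frac{Z(s')-Z(s)}{q_f(s')}+\frac{Z(s)\,(q_f(s)-q_f(s'))}{q_f(s)\,q_f(s')}\le\frac{(1+2H)(e^{\Lambda\ell}-1)E(s)}{q_f(s')}.$$
As $\Lambda\ell\le1/(8H)$, we have $q_f(s)\le e^{1/4}q_f(s')$ and $e^{\Lambda\ell}-1\le1.07\Lambda\ell$. Hence
$$(w^+-w)\,q_f\le5H\Lambda\ell\,E.\tag{10}$$

For $x,x'\ge0$ and $b\in[0,1]$,
$$b|x'-x|\le2b\sqrt x\,|\sqrt{x'}-\sqrt x|+(\sqrt{x'}-\sqrt x)^2\le b^2x+2(\sqrt{x'}-\sqrt x)^2.$$
Apply this with $b=b(s)$ and with $x,x'$ the densities of $\xi_f,\xi_{f'}$ at $y$ with respect to a common measure. Multiply by $\gamma\bar P(s|y)$ and integrate in $y$ and $s$. Using (8), the identity $\int\bar P(s|y)\,\mathrm d\nu(s)=2$, and then (1) and (6), we get
$$\int bE\,\mathrm d\nu\le2H\int b^2\,\mathrm d\rho+4\,\mathrm{KL}(\xi_f\|\xi_{f'})\le5HK\varepsilon .$$
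Together with (10), this proves the claim. ∎

The last lemma shows that an update cannot spend its whole budget on states that the new policy avoids. Some of the budget is needed to avoid them.

**Lemma 4 (Budget on avoided states).** *If $0<t\le1/(4H)$ and $X=\{w\le t\}$, then $\int_X\omega\,\mathrm d\rho\le\varepsilon-\varepsilon/B$.*

*Proof.* Let $T$ be the first time at which the state is in $X$, and let $R=\{T\le N\}$. For every policy $h$,
$$\mathbb P_h(R)/H=\mathbb P_h(T=N)\le\rho_h(X)\le\mathbb P_h(R).$$
Thus $\mathbb P_{f'}(R)\le H\rho_{f'}(X)\le Ht\,\rho(X)\le\mathbb P_f(R)/4$.

The event $R$ is determined by the stopped trajectory $(N,s_0,a_0,\dots,s_{T\wedge N})$. All actions in this trajectory are taken outside $X$. By the chain rule, the KL divergence of its law under $f$ from its law under $f'$ is at most $HK\int_{\mathcal S\setminus X}\omega\,\mathrm d\rho$. Data processing and (1) now give
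$$HK\int_{\mathcal S\setminus X}\omega\,\mathrm d\rho\ \ge\ \Big(\sqrt{\mathbb P_f(R)}-\sqrt{\mathbb P_{f'}(R)}\Big)^2\ \ge\ \frac{\rho(X)}4\ \ge\ \frac14\int_X\omega\,\mathrm d\rho ,$$
where the last step uses $\omega\le1$. Hence $x=\int_X\omega\,\mathrm d\rho$ satisfies $x\le(B-1)(\varepsilon-x)$, which is the claim. ∎

### A.2 Proof of Proposition 2 and Theorem 1

Let $f'$ solve (P), keep the notation above, and put $\Delta(s)=A_f(s,f'(s))$. We compare $f'$ with policies that undo part of the update and spend the recovered budget on $g$.

**Step 1: undoing the update on a level set.** For $t>0$, let $W_t=\{w>t\}$, and let $h_t$ splice $f$ into $f'$ on $W_t$. This policy equals $f$ on $W_t$ and lies between $f$ and $f'$. Assumption 1 gives
$$\int D(f,h_t)\,\mathrm d\rho\le\int_{\mathcal S\setminus W_t}\omega\,\mathrm d\rho .\tag{11}$$
In particular, $h_t$ is feasible. Since $\|f'-h_t\|\le\|f'-f\|$ pointwise, (1) and (2) give $|\Delta(s)-A_f(s,h_t(s))|\le Hb(s)$. The optimality of $f'$ then yields
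$$0\le\mathcal L_f(f')-\mathcal L_f(h_t)\le G(t):=\int_{W_t}\Delta\,\mathrm d\rho+H\int_{\partial W_t}b\,\mathrm d\rho .\tag{12}$$
By Fubini's theorem, (5), (3), and Lemma 3,
$$\Gamma:=\int_0^\infty G(t)\,\mathrm dt=\int\Delta w\,\mathrm d\rho+H\int b\,(w^+-w)\,\mathrm d\rho\le J(f')-J(f)+25H^3K\varepsilon\Lambda\ell .\tag{13}$$

**Step 2: inserting the comparator.** Let $v=\varepsilon/B$ and
$$\psi=\frac{q_g}{MH\,q_f}.$$
By continuity and full support, $q_g\le M$ everywhere. Since $q_f,q_{f'}\ge1/H$, we have
$$0\le\psi\le\min\{1,w\}.$$

Fix a set $U$ that is $v$-small for $\rho$. For $\lambda\in(0,1)$, put $t=\lambda/(4H)$ and $U_\lambda=U\cap\{\psi>\lambda\}$. Because $\psi\le w$, we have $U_\lambda\subset W_t$. Thus $h_t=f$ on $U_\lambda$.

Let $h$ splice $g$ into $h_t$ on $U_\lambda$. By (11) and Lemma 4, the policy $h_t$ uses at most $\varepsilon-v$ of the budget. The policy $h$ differs from $h_t$ only on $U^\ell$, which has measure at most $v$. Since $D\le1$, the policy $h$ is feasible. By the optimality of $f'$, (12), and (2),
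$$G\Big(\frac\lambda{4H}\Big)\ge\mathcal L_f(h)-\mathcal L_f(h_t)\ge\int_{U_\lambda}A_f(s,g(s))\,\mathrm d\rho-H\rho(\partial U_\lambda).\tag{14}$$

By (5), $\partial U_\lambda\subset\partial U\cup\big(U\cap\{\psi\le\lambda<\psi^+\}\big)$. Integrating (14) over $\lambda\in(0,1)$ and using $G\ge0$, we find
$$4H\Gamma\ge\int_U\big[A_f(s,g(s))\,\psi-H(\psi^+-\psi)\big]\mathrm d\rho-H\rho(\partial U).\tag{15}$$

**Step 3: applying isoperimetry.** Let $u=A_f(s,g(s))\,\psi/H-(\psi^+-\psi)$. Then $|u|\le\psi^+\le1$. By (15), Lemma 2 applies with $\mu=\rho$ and $\tau=4\Gamma\ge0$. It gives
$$\int u\,\mathrm d\rho\le2\,\mathcal I^\star\Big(\frac\varepsilon{2B},\ell\Big)+\frac{24B}\varepsilon\,\Gamma .$$

By Lemma 3, $\psi^+\le e^{4H\Lambda\ell}\psi\le(1+6H\Lambda\ell)\psi$. Since $\psi\,\mathrm d\rho=\mathrm d\rho_g/(MH)$, identity (3) gives
$$MH^2\int u\,\mathrm d\rho\ge J(g)-J(f)-6H^2\Lambda\ell .$$
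Combining the last two displays with (13),
$$J(g)-J(f)\le\frac{J(f')-J(f)}\alpha+2MH^2\,\mathcal I^\star\Big(\frac\varepsilon{2B},\ell\Big)+\big(6H^2+600MH^5KB\big)\Lambda\ell .$$
Since $4HK=B-1$, the last coefficient equals $6H^2+150MH^4B(B-1)$. This is at most $150MH^4B^2$, because $M\ge1$. Proposition 2 follows.

**Step 4: iteration.** If $L<8H\Lambda$, then $\delta>1$ and Theorem 1 is trivial. Otherwise, Proposition 2 shows that $x_k=J(g)-J(f_k)-\delta$ satisfies $x_{k+1}\le(1-\alpha)x_k$. Since $x_0\le1$, Theorem 1 follows. ∎

**Inexact updates.** If $\rho_{f'}\le\bar M\nu$, then $W_t$ is empty for $t\ge H\bar M$. Optimality was used only in (12) and (14). For an $\eta$-optimal update, replace $G(t)$ by $G(t)+\eta\mathbf 1\{t<H\bar M\}$. This function is nonnegative and satisfies (14). The right side of (13) increases by $\eta H\bar M$, which proves the claim in Section 5.

### A.3 Proof of Theorem 2

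Choose an admissible $u_0$ for $\mathcal I_\nu(64\varepsilon/\theta,1/(2L))$ with $\int u_0\,\mathrm d\nu\ge3\iota/4$. Put $u=(u_0-\iota/4)/2$. Then $|u|\le1$ and $\int u\,\mathrm d\nu\ge\iota/4$.

Let every transition have law $\nu$, and define
$$r(s,a)=\frac12+\frac1{12}\Big[5\cos(2\pi\bar a)-\beta^{3/4}u(s)\cos(\pi\bar a)\Big]\in[0,1].$$
Under $\mathcal N_m$, the average $\bar a$ has law $\mathcal N(\bar m,\sigma^2/p)$. Hence $\mathbb E\cos(j\pi\bar a)=\beta^{j^2/4}\cos(j\pi\bar m)$, which gives (4). Claims 1 and 3 follow.

In this MDP, $\mathcal L_f(h)=J(h)-J(f)$. Suppose that $\int D(f,0)\,\mathrm d\nu\le\varepsilon$, so that $0$ is feasible. For claim 2, it suffices to show that $0$ is the unique solution of (P).

Let $h$ be feasible, and put $x=\bar h$. This is an $L$-Lipschitz function with values in $[0,1]$. By Assumption 1 and the triangle inequality in $L^2(\nu)$,
$$\int x^2\,\mathrm d\nu\le\int\|h\|^2\,\mathrm d\nu\le4\varepsilon/\theta .$$
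Let $U=\{x>3/4\}$ and $\Sigma=\int\sin^2(\pi x)\,\mathrm d\nu$. The neighborhood $U^{1/(2L)}$ is contained in $\{x>1/4\}$, whose measure is at most $64\varepsilon/\theta$. On $\partial_{1/(2L)}U$ we have $1/4<x\le3/4$, so $\sin^2(\pi x)\ge1/2$. The admissibility of $u_0$ gives
$$\int_Uu\,\mathrm d\nu\le\tfrac12\nu(\partial_{1/(2L)}U)-\tfrac\iota8\nu(U)\le\Sigma-\tfrac\iota8\nu(U).$$

Let $y=\sin^2(\pi x/2)$, so that $\sin^2(\pi x)=4y(1-y)$. Outside $U$ we have $1-y>1/8$, and on $U$ we have $y>1/2$. In both cases, $|y-\mathbf 1_U|\le2\sin^2(\pi x)$. By (4),
$$\frac6\beta\big(J(h)-J(0)\big)\le\int_Uu\,\mathrm d\nu+2\Sigma-5\Sigma\le-2\Sigma-\tfrac\iota8\nu(U).$$
The right side is negative unless $x=0$ almost everywhere. In that case $h\equiv0$, by continuity and full support. ∎

The proof works for any $\iota\in(0,1]$ and any admissible $u_0$ with $\int u_0\,\mathrm d\nu\ge3\iota/4$. If $u_0$ is constant, the reward does not depend on the state.

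### A.4 Proof of Proposition 1

*Claim 1.* Represent $\mathbb T^k$ by $[-1/2,1/2]^k$. Let $O_R=\{x\in\mathbb T^k:\sum_i|x_i|\le R\}$, and let $V(R)$ be its volume. Scaling gives $V(\lambda R)\ge\lambda^kV(R)$ for $\lambda\in[0,1]$. Also $V(R)\le(2R)^k/k!\le(2eR/k)^k$.

Choose $R$ with $V(R)=v/\bar q$, and put
$$R'=R-\ell\sqrt k,\qquad \chi=\frac{k\,\ell\sqrt k}R\le2e\,\ell\sqrt k\,(\bar q/v)^{1/k}.$$
Since $4e<11$, it suffices to show that the index is at most $2\chi$. This is clear if $\chi\ge1/2$. Otherwise, Bernoulli's inequality gives $V(R')\ge(1-\chi)V(R)$.

Let $T$ be the given map, and let $U_y=T^{-1}(y+O_{R'})$ for $y\in\mathbb T^k$. The function $\sum_i|x_i|$ is $\sqrt k$-Lipschitz on the torus, so $U_y^\ell\subset T^{-1}(y+O_R)$. Hence $U_y$ is $v$-small. For an admissible $u$, average the inequality $\int_{U_y}u\,\mathrm d\mu\le\mu(\partial_\ell U_y)$ over uniform $y$. This gives
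$$V(R')\int u\,\mathrm d\mu\le V(R)-V(R').$$
Therefore $\int u\,\mathrm d\mu\le\chi/(1-\chi)\le2\chi$.

*Claim 2.* Let $\mu$ be the standard Gaussian measure, and let $t_v=-\Psi^{-1}(v)$. For $v\le1/4$, the number $t_v$ is at least a positive absolute constant times $\sqrt{\log(1/v)}$.

Let $U$ be $v$-small, with $\mu(U)=\Psi(-t)>0$. The Gaussian isoperimetric inequality [20] states that $\mu(U^\ell)\ge\Psi(-t+\ell)$. In particular, $t-\ell\ge t_v$. Shifting the variable in the Gaussian integral gives $\Psi(-t+\ell)\ge e^{\ell t-\ell^2/2}\,\Psi(-t)$. Hence
$$\mu(U^\ell)\ge(1+\ell t_v)\,\mu(U),\tag{16}$$
which proves the claim.

*Claim 3.* The map $z\mapsto(\Psi(z_i))_i$ is $1$-Lipschitz and pushes the Gaussian measure to the uniform measure on $\mathbb T^d$. Applying (16) to preimages shows that (16) also holds on $\mathbb T^d$. If $d>\log(1/v)$, the choice $k=\lceil\log(1/v)\rceil$ gives $\kappa_d(v)\le e\sqrt{2\log(1/v)}$, and the claim follows.

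Suppose now that $d\le\log(1/v)$. Let $U\subset[0,1)^d$ be $v$-small, with volume $|U|>0$. Then $\lambda=\ell/\sqrt d<1$, since otherwise $U^\ell$ is the whole torus. The set $(1-\lambda)U+\lambda(0,1)^d$ lies in $[0,1)^d$ and in $U^\ell$. The Brunn–Minkowski inequality [21] gives $|U^\ell|^{1/d}\ge(1-\lambda)|U|^{1/d}+\lambda$. By Bernoulli's inequality and $v^{-1/d}\ge e$,
$$\frac{|U^\ell|}{|U|}\ge1+\ell\sqrt d\,(v^{-1/d}-1)\ge1+\tfrac12\,\ell\,\kappa_d(v).\qquad∎$$

### A.5 Proof of Corollaries 1 and 2

*Corollary 1.* Fix $f\in\mathcal F_L$ and $k\le d$. By Lemma 3, the marginal of $\rho_f$ on the first $k$ coordinates has a density whose logarithm is $2H\Lambda$-Lipschitz. Its maximum $\bar q$ therefore satisfies
$$1\ge\bar q\,\Big(\int_{-1/2}^{1/2}e^{-2H\Lambda|x|}\,\mathrm dx\Big)^k\ge\bar q\,(1+H\Lambda)^{-k}.$$
Proposition 1, minimized over $k$, gives $\mathcal I^\star(v,1/L)\le11(1+H\Lambda)\kappa_d(v)/L$.

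For $a\ge1$, we have $1\le\kappa_d(v/a)\le a\,\kappa_d(v)$. Hence the error in Theorem 1 satisfies
$$\delta\le\big[44MH^2B(1+H\Lambda)+150MH^4B^2\Lambda\big]\frac{\kappa_d(\varepsilon)}L .$$
Together with $J\in[0,1]$, this gives the upper bound.

For the lower bound, apply Theorem 2 and the third claim of Proposition 1 with $v=64\varepsilon/\theta\le1/4$. Then use $\kappa_d(v)\ge\theta\,\kappa_d(\varepsilon)/64$. ∎

*Corollary 2.* Put $v=\varepsilon/(2B)$ and $\ell=1/L$. Under every occupancy measure, $z$ has its original law.

For Gaussian inputs, apply the first claim of Proposition 1 to the map $(s,z)\mapsto(\Psi(z_i))_i$, with $\bar q=1$. Since $v^{-1/n}\le e$, the index is at most $11e\sqrt n/L\le30\sqrt n/L$.

For exponential inputs, the sets $U_i=\{z_i=\max_jz_j\}$ form a partition up to null sets, and each has measure $1/n$. Moreover,
$$U_i^\ell\subset\Big\{z_i+\sqrt2\,\ell\ge\max_{j\ne i}z_j\Big\}.$$
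Conditioning on the other coordinates shows that this set has measure at most $e^{\sqrt2\ell}/n\le2/n\le v$. Summing the admissibility inequalities over $i$ bounds the index by $e^{\sqrt2\ell}-1\le2/L$.

For the last statement, apply the construction of A.3 on the Gaussian input space, with $u_0=\iota$ equal to the constant from the second claim of Proposition 1. The reward does not depend on $z$, so it defines a one-state MDP. ∎
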